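# Quantum Annealing with Local Markovian Noise and the Exact Threshold for Spin-Vector Markov Chain Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether a noisy quantum annealer can be replaced by a classical Markov chain on spin vectors has mostly been studied by proposing chains and testing them one at a time. We determine when there is a chain that reproduces the state of the device from every product initial state. The device is assumed to obey a Lindblad equation whose terms each act on a bounded number of sites of bounded dimension.

First, if the generator creates no entanglement from any product state, then a spin-vector chain reproduces the output distribution within $\varepsilon$, in time polynomial in the problem size and $1/\varepsilon$. The individual terms of the generator may be entangling. Second, for Ising couplers and arbitrary single-site noise, this condition is equivalent to one linear matrix inequality. For qubits with coupling matrix $\mathbf J$ and dephasing rate $\gamma$, it reads $\gamma\ge\min\|\mathbf J+\mathbf D\|$, with the minimum over diagonal $\mathbf D$. For random $\pm1$ couplings on a complete bipartite graph of degree $d$, this lowers the sufficient noise rate from order $d$ to $(2+o(1))\sqrt d$. Below the dephasing threshold, a test based on short anneals and three readout bases rejects all spin-vector models at once.

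Finally, allowing arbitrary single-site controls, we locate the transition from classical simulability to universal quantum computation in two families with $\pm1$ couplings. It lies exactly at $\gamma=1$ on Chimera graphs whose sites carry a large enough noiseless memory of constant size. It lies at $\gamma=d^{1/2+o(1)}$ for plain qubits on complete bipartite graphs with random signs.

*Key words and phrases:* Quantum annealing, Markov chain Monte Carlo, SSSV model, Lindblad equation, entanglement, semidefinite programming, noise threshold.

## 1. INTRODUCTION

A quantum annealer searches for ground states of an Ising model by gradually removing a transverse magnetic field. Such devices are noisy, and ever since the first D-Wave machines it has been asked whether a classical stochastic model accounts for what they do. The evidence has been statistical. Boixo et al. (2014) found that the ground state success probabilities of a 108-qubit device resemble those of simulated quantum annealing and not those of simulated annealing. Shin et al. (2014) answered with the SSSV model, a Markov chain Monte Carlo (MCMC) method that replaces each qubit by a classical spin vector and correlates with the device about as well. Wang, Wu and Zou (2016) developed formal tests, which rejected all three models. They named the search for adequate models as a central open problem.

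Rejecting one chain says nothing about the next. Three questions lie behind the debate. When does any spin-vector chain describe the device? If one exists, can it be found and run efficiently? If none exists, can data show this? This paper addresses these questions for local Markovian noise, with models required to be accurate from every product initial state and in every readout basis.

A spin-vector model can only produce unentangled states, so it is necessary that the dynamics create no entanglement. Theorem 1 shows that this is also sufficient, and that the chain runs in polynomial time. The difficulty is that the hypothesis concerns the whole generator, whose terms may create entanglement that cancels only collectively. Deciding whether a state is a mixture of product states is NP-hard in general (Gurvits, 2003). We prove that over a short time step such a mixture reduces to one collective Gaussian move and jumps of a few spins, and that these can be found by semidefinite programming.

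Theorem 2 gives the exact noise level at which the hypothesis holds for Ising couplers, together with an explicit chain. Theorem 3 turns the converse into a statistical test. Theorems 4 and 5 show that the resulting simulations extend to the onset of universal quantum computation in two families of controllable devices, exactly in the first and in the exponent in the second.

The role of entanglement in quantum speedups has a long history. Jozsa and Linden (2003) showed that it is necessary for computation with pure states. Harrow and Nielsen (2003) simulated circuits in which each gate, taken alone, preserves separability. In continuous time, Trivedi and Cirac (2022) obtained a sampler at high noise by a percolation argument. The closest work is González-García et al. (2025), who proved separability and efficient sampling by sharing the noise of each site among its couplers. Their sufficient condition therefore scales with $\max_i\sum_j|J_{ij}|$. Lóio, De Nardis and Jin (2026) derived classical Markov chains above a model-dependent noise level, and Pinske et al. (2024) projected quantum trajectories onto product states in order to detect entanglement.

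Several of our tools come from elsewhere. The Gaussian move in Theorem 2 is a diffusive unravelling of the kind parametrized by Wiseman and Diósi (2001). For pure dephasing, separability above the spectral norm can also be extracted from the measurement and feedback constructions that Kafri, Taylor and Milburn (2014) and Tilloy and Diósi (2017) developed for gravity. Short-time entanglement criteria for two qubits go back to Benatti, Floreanini and Piani (2003), and our test statistic is a weighted spin squeezing witness in the spirit of Sørensen et al. (2001). To our knowledge, the general simulation theorem, the necessary and sufficient many-body criterion and the two computational thresholds are new.

Section 2 describes noisy annealers and spin-vector models. Section 3 constructs the chains and states the exact threshold. Section 4 treats the test and the computational thresholds. Section 5 discusses limitations and open problems. The Appendix contains all proofs.

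## 2. A BRIEF BACKGROUND ON NOISY ANNEALING

### 2.1 Notation

Write $\iota=\sqrt{-1}$. Superscripts $'$ and $\dagger$ denote the transpose and the conjugate transpose. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_1$ for the trace norm and $\preceq$ for the semidefinite order. The norm of a linear map on Hermitian matrices is the one induced by the trace norm, so quantum channels have norm one. The Pauli matrices are $\sigma^x,\sigma^y,\sigma^z$, and $|\pm\rangle$ are the eigenvectors of $\sigma^x$ given by $(|0\rangle\pm|1\rangle)/\sqrt2$.

### 2.2 Quantum Annealing with Markovian Noise

Consider $b\ge2$ sites, each of dimension at most $q$. A Lindblad generator has the form

$$
\mathcal L\rho=-\iota[\mathbf H,\rho]+\sum_\alpha\mathcal D[\mathbf M_\alpha]\rho,\qquad
\mathcal D[\mathbf M]\rho=\mathbf M\rho\mathbf M^\dagger-\tfrac12(\mathbf M^\dagger\mathbf M\rho+\rho\mathbf M^\dagger\mathbf M).
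$$

It is *$k$-local* if it is a sum of such generators, each acting on at most $k$ sites. We take $k\ge2$ and place no restriction on the geometry or the degree of the interactions. The state solves $d\rho/dt=\mathcal L_t\rho$ on $[0,t_f]$.

Let $\Lambda$ bound the sum of the norms of the local terms at all times. We assume that $[0,t_f]$ splits into finitely many intervals on which $t\mapsto\mathcal L_t$ is Lipschitz with constant $\Lambda_1$. A *program of size $N$* is such a family of generators together with a pure product initial state, where $b$, $t_f$, $\Lambda$, $\Lambda_1$ and the number of intervals are all at most $N$. Its entries are assumed computable to any required precision in polynomial time. At time $t_f$ each site is measured in a chosen basis.

The main example is the transverse field annealer with dephasing. It starts from $|+\rangle^{\otimes b}$ and has

$$
\mathcal L_t\rho=\iota\Big[A(t)\sum_i\sigma_i^x+B(t)\sum_{i<j}J_{ij}\sigma^z_i\sigma^z_j,\ \rho\Big]+\gamma\sum_i\mathcal D[\sigma_i^z]\rho. \tag{2.1}
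$$

Here $A,B\ge0$ are the annealing schedules, and $\mathbf J$ is real symmetric with zero diagonal.

### 2.3 Spin-Vector Models

A *product state* is a projector $\Psi=\psi\psi^\dagger$ with $\psi=\psi_1\otimes\cdots\otimes\psi_b$. For qubits it amounts to $b$ unit vectors in $\mathbb R^3$, and the SSSV rotors are the case where all of them lie in one plane. A *spin-vector model* produces a random product state $\Psi$. Its predictions for any measurement are those of the mean $E\Psi$.

Such means are called *separable* states. They form a compact convex set, and all other states are *entangled*. Call $\mathcal L$ *non-entangling* if $e^{h\mathcal L}\Psi$ is separable for every product state $\Psi$ and every $h\ge0$. By compactness, this is necessary for spin-vector models to approximate $e^{h\mathcal L}\Psi$ arbitrarily well for all $\Psi$ and $h$.

Single-site generators are non-entangling. By the Trotter formula, so is any sum of non-entangling generators. Another example is $\mathcal M-\mathrm{id}$, where the channel $\mathcal M$ measures a spin and its neighbors and then makes a Metropolis update. The class therefore contains simulated annealing at every temperature.

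## 3. SPIN-VECTOR MCMC SIMULATIONS OF NOISY ANNEALING

### 3.1 General Local Noise

Fix a product state $\Psi$. Call site $i$ *excited* if it lies in $\psi_i^\perp$. We identify $\mathcal T=\bigoplus_i\psi_i^\perp$ with the subspace having exactly one excited site, and regard it as a real Euclidean space. For $z=(z_1,\dots,z_b)\in\mathcal T$, let $F(z)$ be the projector onto $\bigotimes_i(\psi_i+z_i)$. Write $F_r(z)$ for the term of degree $r$ in its Taylor series at zero. Then $F_0=\Psi$ and

$$
F_1(z)=z\psi^\dagger+\psi z^\dagger,\qquad
F_2(z)=e_2(z)\psi^\dagger+\psi\, e_2(z)^\dagger+zz^\dagger-|z|^2\Psi. \tag{3.1}
$$

Here $e_2(z)=\sum_{i<j}z_i\otimes z_j$, where the sites not displayed remain in the states $\psi_l$.

Let $\delta=1/(6k+6)$, let $\eta>0$ be small, and put $a=C_0\eta^{1-2\delta}$, where $C_0$ is the absolute constant of Lemma 2 in the Appendix. Let $\mathcal N$ be an $\eta^2$-net, in trace norm, of the product states that differ from $\Psi$ on at most $k$ sites. For $\mu\in\mathcal T$, a covariance matrix $\Sigma$ on $\mathcal T$ and weights $w_\phi\ge0$, define

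$$
T(\mu,\Sigma,w)=F_1(\mu)+E F_2(\zeta)+\sum_{\phi\in\mathcal N}w_\phi(\phi-\Psi),\qquad \zeta\sim N(0,\Sigma).
$$

This expression is linear in $(\mu,\Sigma,w)$. A sweep of duration $h\le\eta/\Lambda$ at time $t$ has three steps.

1. Minimize $\|T(\mu,\Sigma,w)-h\mathcal L_t\Psi\|_1$, to accuracy $\eta^2$, subject to
$$
|\mu|\le a,\qquad \operatorname{tr}\Sigma\le a,\qquad \textstyle\sum_\phi w_\phi\le a. \tag{3.2}
$$
2. If the value found exceeds $C_0\sqrt b\,\eta^{1+\delta}+\eta^2$, stop and report $(t,h,\Psi)$.
3. Otherwise jump to $\phi\in\mathcal N$ with probability $w_\phi$. With the remaining probability, move to $F(z)$ with $z\sim N(\mu,\Sigma)$.

Let $\Psi_R$ be the state after the last of $R$ sweeps.

**THEOREM 1.** *Fix $k$ and $q$. For every $k$-local program of size $N$ and every $\varepsilon\in(0,1)$, the sweeps can be chosen so that the chain runs in classical time polynomial in $N$ and $1/\varepsilon$, and the following hold.*

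*(a) If the chain reports $(t,h,\Psi)$, then $e^{h\mathcal L_t}\Psi$ is entangled.*

*(b) $\|E[\Psi_R;\text{no report}]-\rho(t_f)\|_1\le\varepsilon+P(\text{report})$.*

*In particular, if every $\mathcal L_t$ is non-entangling, the chain never reports, and its readout is within $\varepsilon$ of the readout of the device in total variation.*

The hypothesis need not be verified in advance, because the frequency of reports estimates the extra term in (b). When the hypothesis holds, the data from $m$ runs on each of $n$ instances are within $mn\varepsilon$ of simulated data in total variation. Every test comparing device and chain, including those of Wang, Wu and Zou (2016), then has power at most its size plus $mn\varepsilon$.

Locality cannot simply be dropped. Let $\mathcal M$ measure all sites, run a quantum algorithm on the outcome and write down the answer. Then $\mathcal M-\mathrm{id}$ is non-entangling, and it is as hard to simulate as that algorithm.

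### 3.2 Ising Couplers with Single-Site Noise

Now consider

$$
\mathcal L\rho=\iota B\sum_{i<j}J_{ij}[\Phi_i\Phi_j,\rho]+\sum_i\mathcal L^{(i)}\rho. \tag{3.3}
$$

Each $\Phi_i$ is a Hermitian operator on site $i$ that is not a multiple of the identity, such as the flux of a multilevel circuit. Each $\mathcal L^{(i)}$ is an arbitrary Lindblad generator on site $i$, with noise operators $\mathbf M_{i\alpha}$. It includes the transverse and longitudinal fields.

Define the *effective noise rate* of site $i$ by

$$
g_i=\inf_{u,v}\frac{\sum_\alpha|v^\dagger\mathbf M_{i\alpha}u|^2}{|v^\dagger\Phi_iu|^2}, \tag{3.4}
$$

where the infimum is over orthonormal pairs $u,v$ for which the denominator is nonzero. Put $\mathbf G=\operatorname{diag}(g_1,\dots,g_b)$. The criterion is

$$
-\mathbf G\preceq B\mathbf J+\mathbf D\preceq\mathbf G\quad\text{for some real diagonal matrix }\mathbf D. \tag{3.5}
$$

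Under (3.5) the sweep can be written down explicitly. At the current state, let $\Pi_i=\mathbf I-\psi_i\psi_i^\dagger$ and

$$
c_i=\Pi_i\Phi_i\psi_i,\qquad \Gamma_i=\sum_\alpha\Pi_i\mathbf M_{i\alpha}\psi_i\psi_i^\dagger\mathbf M_{i\alpha}^\dagger\Pi_i,
$$

$$
\mu_i=\Pi_i\,\mathcal L^{(i)}(\psi_i\psi_i^\dagger)\,\psi_i+\iota B\Big(\sum_jJ_{ij}\,\psi_j^\dagger\Phi_j\psi_j\Big)c_i.
$$

By (3.4), $\Gamma_i\succeq g_ic_ic_i^\dagger$. A sweep of duration $h$ has two steps.

1. Independently draw standard circular complex Gaussian vectors $\xi_1,\dots,\xi_b$ and
$$
x\sim N\big(0,\tfrac12(\mathbf G+B\mathbf J+\mathbf D)\big),\qquad y\sim N\big(0,\tfrac12(\mathbf G-B\mathbf J-\mathbf D)\big).
$$
2. Replace each $\psi_i$ by the normalization of $\psi_i+h\mu_i+\sqrt h\,\zeta_i$, where
$$
\zeta_i=e^{\iota\pi/4}(x_i+\iota y_i)c_i+(\Gamma_i-g_ic_ic_i^\dagger)^{1/2}\xi_i. \tag{3.6}
$$

As in the SSSV model, each spin feels the mean field of its neighbors. The new feature is that the random kicks of different spins are correlated through the coupling matrix itself. For fixed $q$, a sweep costs $O(b^2)$ operations once the two covariance matrices have been factored.

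**THEOREM 2.** *(a) The generator (3.3) is non-entangling if and only if (3.5) holds. If (3.5) fails, there is a product state $\Psi$ such that $e^{h\mathcal L}\Psi$ is entangled for all sufficiently small $h>0$.*

*(b) Suppose that $\mathcal L_t$ has the form (3.3), is $\Lambda_1$-Lipschitz on $[0,t_f]$, and satisfies (3.5) at all times. From any product initial state, $R$ sweeps of duration $t_f/R$ give*

$$
\|E\Psi_R-\rho(t_f)\|_1\le C(\Lambda^2+\Lambda_1)\,t_f^2/R,
$$

*where $C$ is an absolute constant.*

For identical qubits the criterion involves a single number,

$$
\gamma_*(\mathbf J)=\min_{\mathbf D\ \text{real diagonal}}\|\mathbf J+\mathbf D\|.
$$

**COROLLARY 1.** *Add to each qubit in (2.1) the relaxation terms $r_0\mathcal D[|0\rangle\langle1|]+r_1\mathcal D[|1\rangle\langle0|]$, with $r_0,r_1\ge0$. Then $\mathcal L_t$ is non-entangling if and only if*

$$
\gamma+\tfrac12\sqrt{r_0r_1}\ \ge\ B(t)\,\gamma_*(\mathbf J).
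$$

*Moreover $\max_i(\sum_jJ_{ij}^2)^{1/2}\le\gamma_*(\mathbf J)\le\|\mathbf J\|$. On bipartite graphs, including the Chimera graph, $\gamma_*(\mathbf J)=\|\mathbf J\|$.*

The threshold does not depend on the transverse field, but it does depend on the signs of the couplings. For comparison, take $B=1$, pure dephasing and $\pm1$ couplings on a $d$-regular graph. A coupler treated alone needs rates $\gamma_1,\gamma_2$ at its two ends with $\gamma_1\gamma_2\ge1$, and hence $\gamma_1+\gamma_2\ge2$. Any argument that shares the noise among the couplers thus needs $\gamma\ge d$. With independent random signs on the complete bipartite graph, $\|\mathbf J\|/\sqrt d\to2$ in probability (Geman, 1980). Each coupler can therefore be far too strong for its share of the noise, while the network as a whole creates no entanglement.

In this range a chain cannot get by with jumps of a few spins.

**PROPOSITION 1.** *Let $\mathcal L$ be the generator (2.1) at a fixed time, and let $\Psi$ be the projector onto $|+\rangle^{\otimes b}$. Consider a Markov jump process on product states that starts at $\Psi$, has bounded rates, and changes at most $r$ spins per jump. If its mean at time $h$ equals $e^{h\mathcal L}\Psi$ for all small $h$, then*

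$$
B\sum_{i\ne j}|J_{ij}|\le(r-1)\,b\,\gamma.
$$

With $r=1$, this shows that a continuous-time chain with single-spin updates, like the SSSV model, cannot be exact for a coupled annealer (2.1) at any dephasing rate.

## 4. STATISTICAL TESTS AND COMPUTATIONAL THRESHOLDS

### 4.1 A Test against All Spin-Vector Models

Any distribution of $\sigma^z$ readouts is matched by some separable state, so a test of the whole class needs further bases. Three suffice. The duality argument in Section A.3 gives real positive semidefinite matrices $\mathbf P,\mathbf Q$ with

$$
P_{ii}=Q_{ii}\ \text{for all }i,\qquad \operatorname{tr}\mathbf P=\tfrac12,\qquad \operatorname{tr}[(\mathbf P-\mathbf Q)\mathbf J]=\gamma_*(\mathbf J). \tag{4.1}
$$

Run the annealer three times. Measure $(\sigma^z+\sigma^y)/\sqrt2$ on every qubit in the first run, $(\sigma^z-\sigma^y)/\sqrt2$ in the second, and $\sigma^x$ in the third. Denote the outcomes by $\mathbf s_1,\mathbf s_2,\mathbf s_3\in\{\pm1\}^b$, and set

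$$
Y=\tfrac12\mathbf s_1'\mathbf P\mathbf s_1+\tfrac12\mathbf s_2'\mathbf Q\mathbf s_2-\sum_iP_{ii}s_{3i}.
$$

Let $\bar Y_m$ be the average of $m$ independent copies of $Y$. We reject the null hypothesis that the final state is separable when

$$
\bar Y_m\le-b\sqrt{\log(1/\alpha)/(2m)}.
$$

**THEOREM 3.** *The test has level $\alpha$. For the annealer (2.1), let $\bar B=t_f^{-1}\int_0^{t_f}B(t)\,dt$, and suppose that $\Delta=\bar B\gamma_*(\mathbf J)-\gamma>0$. If*

$$
t_f\le\frac{\Delta}{b\Lambda^2}\qquad\text{and}\qquad m\ge\frac{8b^2\log(1/\alpha)}{\Delta^2t_f^2},
$$

*then the test has power at least $1-\alpha$.*

### 4.2 The Transition to Universal Computation

Entanglement alone does not rule out other classical algorithms. We therefore ask when a noisy device can run arbitrary quantum circuits. Werner (2026) proved universality for the noiseless Ising model with a non-monotone global field. Here we keep $B=1$, fixed $\pm1$ couplers and dephasing at all times, and we allow arbitrary time-dependent single-site controls of polynomial strength.

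Recall that the Chimera graph is a square array of cells, each a complete bipartite graph on $4+4$ vertices. The vertices on one side of a cell are joined to their counterparts in the cells to the left and right. Those on the other side are joined to the cells above and below.

Let each site have dimension $q$ and consist of one qubit, called its *port*, and a noiseless memory. The couplers and the dephasing act on the ports as in (2.1). The controls are arbitrary Lindblad generators on single sites.

**THEOREM 4.** *Consider this model on the Chimera graph with any $\pm1$ couplings.*

*(a) If $\gamma\ge1$, then for each fixed $q$ the readout of any program of size $N$ can be sampled classically, within $\varepsilon$ in total variation, in time polynomial in $N$ and $1/\varepsilon$.*

*(b) If $\gamma<1$, there is a constant $q=q(\gamma)$ such that every quantum circuit can be efficiently converted into a program of polynomial size that reproduces its output within $1/10$ in total variation.*

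The next result needs no memory. It concerns a single large cell, namely qubits on the complete bipartite graph with $d$ vertices on each side.

**THEOREM 5.** *Fix $0<\omega\le1/2$, and allow arbitrary single-qubit Hamiltonians as controls.*

*(a) Let the couplings be independent uniform signs, and let $\gamma\ge(2+\omega)\sqrt d$. With probability tending to one as $d\to\infty$, the couplings are such that every program is non-entangling, so that Theorem 1 simulates it in polynomial time.*

*(b) Let the couplings be arbitrary signs, and let $\gamma\le d^{1/2-\omega}$. Every circuit of single-qubit and controlled-$Z$ gates, with at most $d^{\omega/3}$ qubits and gates, can be efficiently converted into a program of size polynomial in $d$ that reproduces its output within $O(d^{-\omega/6})$ in total variation.*

Unless classical computers can efficiently simulate all quantum circuits, no classical algorithm can improve the constant $1$ in Theorem 4(a) for all $q$, or the exponent $1/2$ in Theorem 5(a).

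## 5. CONCLUDING REMARKS

Under local Markovian noise, the creation of entanglement is the only obstacle to an accurate and efficient spin-vector chain. For Ising couplers with single-site noise, a semidefinite program decides whether this obstacle is present. When it is absent, the right model is a mean field chain whose noise is correlated through the couplings.

The results have limits. We do not claim that any D-Wave device satisfies (3.5), or that its noise is local and Markovian. The non-entangling condition concerns all product states, and we do not treat a device whose state merely happens to stay separable along one trajectory. Section 4 uses readout bases and controls beyond those in the experiments analyzed by Wang, Wu and Zou (2016). Also, the entanglement threshold need not equal the computational one. On a large Chimera graph with $\pm1$ couplings, $\gamma_*\ge\sqrt6$, whereas Theorem 4 reaches $\gamma=1$ by treating blocks of qubits as single sites.

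Three problems seem worth pursuing. The first is to extend the criterion to thermal baths with memory. The second is to decide whether classical simulation is always possible once $\gamma$ exceeds a constant multiple of $\max_i(\sum_jJ_{ij}^2)^{1/2}$, even when $\|\mathbf J\|$ is much larger. The third is to fit the rates in (3.6) to experimental data and test the fitted chain.

## APPENDIX: PROOFS

The letter $C$ and the $O(\cdot)$ terms stand for absolute constants, which may differ between occurrences. We repeatedly use the bounds

$$
\|e^{h\mathcal L}\Psi-\Psi\|_1\le h\Lambda,\qquad \|e^{h\mathcal L}\Psi-\Psi-h\mathcal L\Psi\|_1\le(h\Lambda)^2/2, \tag{A.1}
$$

which follow from Taylor's formula because $e^{s\mathcal L}$ is a channel. Similarly, by Duhamel's formula, freezing a Lipschitz generator on an interval of length $h$ changes the propagator by at most $\Lambda_1h^2$.

### A.1 Two Lemmas

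**LEMMA 1.** *(a) For all $z\in\mathcal T$ we have $\|F_r(z)\|_1\le6(2|z|)^r$. For $p=2,3$,*

$$
\Big\|F(z)-\sum_{r\le p}F_r(z)\Big\|_1\le C|z|^{p+1}.
$$

*(b) Let $\zeta$ be a centered Gaussian vector in $\mathcal T$. If $|\mu|\le a$ and $E|\zeta|^2\le a$, where $a\le1$, then*

$$
\|EF(\mu+\zeta)-\Psi-F_1(\mu)-EF_2(\zeta)\|_1\le Ca^2.
$$

*Proof.* Write $\bigotimes_i(\psi_i+z_i)=\sum_re_r$, where $e_r$ has exactly $r$ excited sites. Then $|e_r|^2$ is the $r$th elementary symmetric polynomial in the $|z_i|^2$, so $|e_r|\le|z|^r$. For real $\lambda$,

$$
F(\lambda z)=\frac{\sum_{r,s}\lambda^{r+s}e_re_s^\dagger}{\prod_i(1+\lambda^2|z_i|^2)}.
$$

The right side is analytic for complex $\lambda$ with $|\lambda||z|<1$. When $|\lambda||z|\le1/2$, the numerator has trace norm at most $4$ and the denominator has modulus at least $3/4$. Cauchy's estimate gives the bound on $F_r$.

For $|z|\le1/4$, the remainder bound follows by summing the series. For $|z|>1/4$, each of $F(z),F_0,\dots,F_p(z)$ has trace norm at most $C|z|^{p+1}$. This proves (a).

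For (b), we have $EF_1(\mu+\zeta)=F_1(\mu)$ and $EF_2(\mu+\zeta)=EF_2(\zeta)+F_2(\mu)$, with $\|F_2(\mu)\|_1\le Ca^2$. By polarization, $F_3$ is the diagonal of a symmetric trilinear map $\tilde F_3$ of norm at most $C$. Odd moments of $\zeta$ vanish, so

$$
EF_3(\mu+\zeta)=F_3(\mu)+3E\tilde F_3(\mu,\zeta,\zeta),
$$

which has trace norm at most $Ca^2$. The remainder is at most $CE|\mu+\zeta|^4\le Ca^2$, because $E|\zeta|^4\le3(E|\zeta|^2)^2$. ∎

**LEMMA 2.** *There is an absolute constant $C_0$ with the following property. Let $\mathcal L$ be $k$-local, let $h\Lambda\le\eta\le1$, and suppose that $e^{h\mathcal L}\Psi$ is separable. Then some $(\mu,\Sigma,w)$ satisfies (3.2) with $a=C_0\eta^{1-2\delta}$, and*

$$
\|T(\mu,\Sigma,w)-h\mathcal L\Psi\|_1\le C_0\sqrt b\,\eta^{1+\delta}.
$$

*Proof.* Write $e^{h\mathcal L}\Psi=E\phi$, where $\phi$ is a random product state with factors $\phi_i$. Put $p_i=1-|\psi_i^\dagger\phi_i|^2$ and $s=\sum_ip_i$. Since

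$$
1-\operatorname{tr}(\Psi\phi)=1-\prod_i(1-p_i)\ge1-e^{-s}\ge\tfrac12\min(s,1),
$$

the first bound in (A.1) gives $E\min(s,1)\le2\eta$. Let $\mathcal E$ be the event $\{s\le\eta^{2\delta}/2\}$. By Markov's inequality,

$$
P(\mathcal E^c)\le4\eta^{1-2\delta}. \tag{A.2}
$$

*Small moves.* On $\mathcal E$ we have $\phi=F(z)$, with $|z|^2=\sum_ip_i/(1-p_i)\le2s\le\eta^{2\delta}$. Hence

$$
E[|z|^2;\mathcal E]\le4\eta,\qquad E[|z|^3;\mathcal E]\le4\eta^{1+\delta}.
$$

In real coordinates, set $\mu=E[z;\mathcal E]$ and $\Sigma=E[zz';\mathcal E]$, so that $\operatorname{tr}\Sigma\le4\eta$. Because $F_2$ is a quadratic form, $E[F_2(z);\mathcal E]=EF_2(\zeta)$ for $\zeta\sim N(0,\Sigma)$. Lemma 1(a) then gives

$$
\|E[\phi-\Psi;\mathcal E]-F_1(\mu)-EF_2(\zeta)\|_1\le C\eta^{1+\delta}. \tag{A.3}
$$

Also $\|EF_2(\zeta)\|_1\le C\eta$ and $\|E[\phi-\Psi;\mathcal E]\|_1\le\eta+2P(\mathcal E^c)$. Since $\|F_1(\mu)\|_1=2|\mu|$, we obtain $|\mu|\le C\eta^{1-2\delta}$.

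*Large moves.* Let $p_*$ be the $(k+1)$th largest of the $p_i$, or zero if $b\le k$. Let $\Pi_{>k}$ project onto the subspace with more than $k$ excited sites. In the state $\phi$ the sites are excited independently with probabilities $p_i$, so $\operatorname{tr}(\Pi_{>k}\phi)\ge p_*^{k+1}$.

By locality, $\Pi_{>k}$ annihilates $\Psi+h\mathcal L\Psi$. The second bound in (A.1) therefore gives $Ep_*^{k+1}\le\eta^2$. Note that $1/(2k+2)=3\delta$. By Hölder's inequality and (A.2),

$$
E[\sqrt{p_*};\mathcal E^c]\le(\eta^2)^{3\delta}\,(4\eta^{1-2\delta})^{1-3\delta}\le4\eta^{1+\delta}.
$$

Keep the $k$ factors of $\phi$ with the largest $p_i$, and reset every other factor to $\psi_i$. This changes $\phi$ by at most $2\sqrt{bp_*}$ in trace norm. Round the result to an element $\hat\phi$ of $\mathcal N$, and let $w$ be the distribution of $\hat\phi$ restricted to $\mathcal E^c$. Its total mass is bounded by (A.2), and

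$$
\Big\|E[\phi-\Psi;\mathcal E^c]-\sum_{\chi\in\mathcal N}w_\chi(\chi-\Psi)\Big\|_1\le8\sqrt b\,\eta^{1+\delta}+\eta^2.
$$

Adding (A.3) and using (A.1) completes the proof. ∎

### A.2 Proof of Theorem 1

Take $\eta=\{\varepsilon/(C_1N^3)\}^{1/\delta}$, where $C_1$ is a large absolute constant. In particular $a\le1$. Cut $[0,t_f]$ into $R\le2N^2/\eta$ intervals of length at most $\eta/N$, on each of which the generator is Lipschitz. Freeze the generator at the midpoint of each interval.

Part (a) is the contrapositive of Lemma 2.

For (b), suppose that there is no report at the current state $\Psi$, and let $W=\sum_\phi w_\phi$. The conditional mean of the next state is

$$
\Psi+\sum_\phi w_\phi(\phi-\Psi)+(1-W)\{EF(\mu+\zeta)-\Psi\}.
$$

By Lemma 1, the term in braces has trace norm $O(a)$ and equals $F_1(\mu)+EF_2(\zeta)+O(a^2)$. Since $W\le a$, the conditional mean is $\Psi+T(\mu,\Sigma,w)+O(a^2)$. Now $a^2\le C\eta^{1+\delta}$, because $5\delta\le1$. By step 2 and (A.1), the conditional mean is within $C\sqrt b\,\eta^{1+\delta}$ of $\mathcal U_r\Psi$, where $\mathcal U_r$ is the true propagator on the $r$th interval.

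Let $\rho_r=E[\Psi_r;\text{no report in sweeps }1,\dots,r]$. It follows that

$$
\|\rho_r-\mathcal U_r\rho_{r-1}\|_1\le C\sqrt b\,\eta^{1+\delta}+P(\text{report at sweep }r).
$$

Channels contract the trace norm, so these errors add. Their sum is at most $CN^{5/2}\eta^\delta+P(\text{report})$, which proves (b).

It remains to bound the running time. For fixed $k$ and $q$, the net can be taken of size polynomial in $b$ and $1/\eta$. All matrices in step 1 are supported on the subspace with at most $k$ excited sites, whose dimension is at most $(qb)^k$. They can be computed one local term at a time.

Step 1 therefore minimizes the trace norm of an explicit affine function, in polynomial dimension, over the explicit bounded convex body (3.2). The ellipsoid method does this in polynomial time (Grötschel, Lovász and Schrijver, 1988). Finite precision arithmetic and sampling add an error of $O(\eta^2)$ per sweep at polynomial cost, which the constants absorb. The final product state is read out one site at a time. ∎

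### A.3 Proof of Theorem 2

We first expand $\mathcal L\Psi$. The matrix $\mathcal L^{(i)}(\psi_i\psi_i^\dagger)$ is Hermitian and traceless, and its block on $\psi_i^\perp$ is $\Gamma_i$. Also $\Phi_i\psi_i=(\psi_i^\dagger\Phi_i\psi_i)\psi_i+c_i$. Put

$$
\mu=(\mu_1,\dots,\mu_b),\qquad \Gamma=\bigoplus_i\Gamma_i,\qquad \nu=\iota B\sum_{i<j}J_{ij}\,c_i\otimes c_j.
$$

Then

$$
\mathcal L\Psi=(\mu+\nu)\psi^\dagger+\psi(\mu+\nu)^\dagger+\Gamma-(\operatorname{tr}\Gamma)\Psi. \tag{A.4}
$$

Since $\|\mathcal L\Psi\|_1\le\Lambda$, we have $|\mu|\le\Lambda$ and $\operatorname{tr}\Gamma\le\Lambda$.

*Sufficiency and part (b).* Let $\beta=e^{\iota\pi/4}(x+\iota y)$. Then $E\beta\beta^\dagger=\mathbf G$ and $E\beta\beta'=\iota(B\mathbf J+\mathbf D)$. Because $\mathbf G$ and $\mathbf D$ are diagonal, (3.6) gives

$$
E\zeta\zeta^\dagger=\Gamma,\qquad Ee_2(\zeta)=\nu.
$$

Comparing (3.1) with (A.4), we find $F_1(\mu)+EF_2(\zeta)=\mathcal L\Psi$. For $h\Lambda\le1$, Lemma 1(b) with $a=h\Lambda$ and (A.1) yield

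$$
\|EF(h\mu+\sqrt h\,\zeta)-e^{h\mathcal L}\Psi\|_1\le C(h\Lambda)^2.
$$

For $h\Lambda>1$ this bound is trivial. Add the freezing error $\Lambda_1h^2$ and sum over the $R$ sweeps, using contraction as before. This proves (b).

For a constant generator, letting $R\to\infty$ shows that $e^{t\mathcal L}\Psi$ is a limit of separable states. Hence $\mathcal L$ is non-entangling.

*Duality.* Define

$$
f(\mathbf D)=\max_{\pm}\lambda_{\max}\{\pm(B\mathbf J+\mathbf D)-\mathbf G\}
=\max_{\mathbf P,\mathbf Q}\operatorname{tr}\big[(\mathbf P-\mathbf Q)(B\mathbf J+\mathbf D)-(\mathbf P+\mathbf Q)\mathbf G\big].
$$

The last maximum is over the compact convex set of real $\mathbf P,\mathbf Q\succeq0$ with $\operatorname{tr}(\mathbf P+\mathbf Q)=1$. The function $f$ is continuous and coercive, so it attains its minimum $\Delta_0$. Condition (3.5) fails exactly when $\Delta_0>0$.

By the minimax theorem, some pair $(\mathbf P,\mathbf Q)$ has infimum over $\mathbf D$ equal to $\Delta_0$. This infimum is finite only if $P_{ii}=Q_{ii}$ for all $i$. Thus $\sum_iP_{ii}=1/2$ and

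$$
B\operatorname{tr}[(\mathbf P-\mathbf Q)\mathbf J]-2\sum_iP_{ii}g_i=\Delta_0. \tag{A.5}
$$

The case $B=1$, $\mathbf G=0$ gives (4.1).

*Necessity.* Suppose that $\Delta_0>0$. For each $i$, choose orthonormal $u_i,v_i$ whose ratio $\tilde g_i$ in (3.4) is at most $g_i+\Delta_0/2$. Fix the phase of $v_i$ so that $\kappa_i=v_i^\dagger\Phi_iu_i>0$. Define

$$
\mathbf T_i=\kappa_i^{-1}e^{-\iota\pi/4}u_iv_i^\dagger=\mathbf U_i+\iota\mathbf V_i,
$$

with $\mathbf U_i$ and $\mathbf V_i$ Hermitian, and let

$$
\mathbf W=2\sum_{i\ne j}(Q_{ij}\mathbf U_i\mathbf U_j+P_{ij}\mathbf V_i\mathbf V_j)+2\sum_iP_{ii}\mathbf T_i^\dagger\mathbf T_i.
$$

In any product state, write $\langle\mathbf T_i\rangle=x_i+\iota y_i$. Then

$$
\langle\mathbf W\rangle=2x'\mathbf Qx+2y'\mathbf Py+2\sum_iP_{ii}\big(\langle\mathbf T_i^\dagger\mathbf T_i\rangle-|\langle\mathbf T_i\rangle|^2\big)\ge0.
$$

So $\operatorname{tr}(\mathbf W\rho)\ge0$ for every separable $\rho$.

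Now take $\psi=\bigotimes_iu_i$. The vector $\mathbf W\psi$ has exactly two excited sites, so $\psi^\dagger\mathbf W\psi=\psi^\dagger\mathbf W\mu=0$. For $i\ne j$ we have $\psi^\dagger\mathbf T_i\mathbf T_j\nu=BJ_{ij}$ and $\psi^\dagger\mathbf T_i^\dagger=0$. Hence

$$
\psi^\dagger\mathbf U_i\mathbf U_j\nu=BJ_{ij}/4,\qquad \psi^\dagger\mathbf V_i\mathbf V_j\nu=-BJ_{ij}/4.
$$

The pair terms of $\mathbf W$ have zero trace against each $\Gamma_l$, because at least one site of the pair is unexcited and has mean zero. Therefore $\operatorname{tr}(\mathbf W\Gamma)=2\sum_iP_{ii}\tilde g_i$. Substituting in (A.4) gives

$$
\operatorname{tr}(\mathbf W\mathcal L\Psi)=-B\operatorname{tr}[(\mathbf P-\mathbf Q)\mathbf J]+2\sum_iP_{ii}\tilde g_i. \tag{A.6}
$$

By (A.5), this is at most $-\Delta_0/2$. Thus $\operatorname{tr}(\mathbf We^{h\mathcal L}\Psi)<0$ for all small $h>0$, and these states are entangled. ∎

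### A.4 Proofs of Corollary 1 and Proposition 1

Up to phases, an orthonormal pair of qubit states is $u=(\cos\theta,e^{\iota\varphi}\sin\theta)'$ and $v=(-\sin\theta,e^{\iota\varphi}\cos\theta)'$. The ratio in (3.4) equals

$$
\gamma+\tfrac14(r_0\tan^2\theta+r_1\cot^2\theta),
$$

whose infimum is $\gamma+\frac12\sqrt{r_0r_1}$. The first claim of the corollary now follows from Theorem 2.

The spectral norm of $\mathbf J+\mathbf D$ is at least the Euclidean norm of any row of $\mathbf J$, and $\mathbf D=0$ gives the upper bound. On a bipartite graph, changing signs on one side conjugates $\mathbf J+\mathbf D$ into $-\mathbf J+\mathbf D$. Hence

$$
2\|\mathbf J\|\le\|\mathbf J+\mathbf D\|+\|-\mathbf J+\mathbf D\|=2\|\mathbf J+\mathbf D\|.
$$

This proves the corollary.

For the proposition, let $|i\rangle$ and $|ij\rangle$ be obtained from $\psi=|+\rangle^{\otimes b}$ by changing the indicated factors to $|-\rangle$. By (A.4),

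$$
\langle i|\mathcal L\Psi|i\rangle=\gamma,\qquad |\langle ij|\mathcal L\Psi|\psi\rangle|=B|J_{ij}|.
$$

For a product state $\phi$, put $a_i=\langle i|\phi|i\rangle^{1/2}$. Factorization gives $|\langle ij|\phi|\psi\rangle|=a_ia_j$. After at most one jump, at most $r$ of the $a_i$ are nonzero, so $\sum_{i\ne j}a_ia_j\le(r-1)\sum_ia_i^2$. Two or more jumps by time $h$ have probability $o(h)$. Take expectations, divide by $h$ and let $h\to0$. ∎

### A.5 Proof of Theorem 3

In the construction of $\mathbf W$, take $u_i=|+\rangle$, $v_i=|-\rangle$ and the pair (4.1). Then $\kappa_i=1$, $\tilde g_i=\gamma$, and

$$
\mathbf U_i=\frac{\sigma_i^z-\sigma_i^y}{\sqrt8},\qquad \mathbf V_i=-\frac{\sigma_i^z+\sigma_i^y}{\sqrt8},\qquad \mathbf T_i^\dagger\mathbf T_i=\frac{\mathbf I-\sigma_i^x}2.
$$

Using $\operatorname{tr}\mathbf P=\operatorname{tr}\mathbf Q=1/2$, we find $EY=\operatorname{tr}(\mathbf W\rho)$ for every final state $\rho$. Moreover $-1/2\le Y\le(b+1)/2$. So $Y$ has range at most $b$, and $\|\mathbf W\|\le b$.

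Under the null hypothesis $EY\ge0$, and Hoeffding's inequality gives the level.

For the annealer, (A.6) reads $\operatorname{tr}(\mathbf W\mathcal L_t\Psi)=\gamma-B(t)\gamma_*(\mathbf J)$. Since $\|\rho(t)-\Psi\|_1\le\Lambda t$, integration gives

$$
EY\le-\Delta t_f+b\Lambda^2t_f^2/2\le-\Delta t_f/2.
$$

By the condition on $m$, we have $EY\le-2b\sqrt{\log(1/\alpha)/(2m)}$. Hoeffding's inequality now gives the power. ∎

### A.6 Proof of Theorem 4

*(a)* Group the cells into $2\times2$ blocks, and regard each block as one site of dimension at most $q^{32}$. Every vertex has at most two couplers leaving its cell, and they point in opposite directions. At most one of them leaves the block.

Attach to each coupler between blocks the dephasing terms of its two ports. No dephasing term is used twice. The result is a two-site generator (3.3) with $g_1=g_2=\gamma\ge1=|J_{12}|$, which is non-entangling by Theorem 2. All remaining terms act within single blocks. The whole generator is therefore 2-local and non-entangling with respect to the blocks, and Theorem 1 applies.

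*(b)* We use two published results.

- Every entangled two-qubit state is distillable (Horodecki, Horodecki and Horodecki, 1997). That is, a finite protocol of local operations and classical communication turns finitely many copies into a pair arbitrarily close to a Bell state.
- The threshold theorem holds for nearest neighbor circuits on a line (Aharonov and Ben-Or, 2008). If fresh qubits are available and operations fail independently with probability below a constant $p_0>0$, every quantum circuit can be simulated to any fixed accuracy with polynomial overhead.

First assume that single-site unitaries and resets are instantaneous, so that every single-site channel is available. A horizontal line of corresponding vertices in a row of cells is an induced path. Store the data in the memories along this path.

Keep every idle port in $|0\rangle$. It is unaffected by dephasing and exerts only a known field on its neighbors, which the controls cancel. Split the edges of the path into three classes according to position modulo three. The edges of one class can then be operated simultaneously and independently.

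An active edge carries classical bits. The sender prepares its port in $|0\rangle$ or $|1\rangle$, and the receiver prepares $|+\rangle$ and measures $\sigma^y$ after time $\pi/4$. This is a binary symmetric channel with error probability $(1-e^{-\pi\gamma/2})/2<1/2$, and repetition makes it as reliable as desired. Since $\gamma<1$, Theorem 2 shows that the edge also produces an entangled state of its two ports.

The two sites can therefore distill a pair, and a shared random Pauli operation makes it a mixture of Bell states. Teleportation with such pairs implements any gate between their data exactly, except on an event of probability below $p_0$. These events are independent across gates. The time and memory required depend only on $\gamma$, which fixes $q(\gamma)$. The threshold theorem gives a simulation with error at most $1/20$.

Finally, replace the polynomially many instantaneous operations by short pulses of a single-site Hamiltonian or of single-site damping. By Duhamel's formula, polynomial strength makes the total additional error at most $1/20$. ∎

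### A.7 Proof of Theorem 5

Part (a) follows from Theorem 2 with $\mathbf G=\gamma\mathbf I$ and $\mathbf D=0$. Indeed, $\|\mathbf J\|$ is the largest singular value of a $d\times d$ matrix of independent signs, and its ratio to $\sqrt d$ tends to $2$ in probability (Geman, 1980).

For (b) we combine Hadamard decoupling (Leung et al., 2000) with a geometric phase gate mediated by a spin ensemble (Proctor, Dooley and Kendon, 2015), and bound the effect of the noise. As in Section A.6, we may treat single-qubit unitaries as instantaneous, since polynomially strong pulses approximate them with total error $O(1/d)$.

Let $s\le d^{\omega/3}$ bound the numbers of qubits and gates. Put the data on the left side of the graph. On the right side, choose $s$ disjoint groups of $\ell=\lfloor d/s\rfloor$ qubits, one group for each two-qubit gate. Each group waits in $|0\rangle^{\otimes\ell}$ until it is needed. Set $\tau=\sqrt{\pi/(8\ell)}$.

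*Selecting couplers.* Conjugation by $\sigma_i^x$ changes the sign of $\sigma_i^z$ and leaves the dephasing unchanged. Take a Hadamard matrix of order $M$, with $2d\le M<4d$, and assign to each qubit $i$ a row $\epsilon_i$, up to sign. Evolve for $M$ periods of length $\tau/M$, conjugating qubit $i$ by $\sigma_i^x$ in the periods where $\epsilon_i$ is negative. All the generators involved commute. The result is exactly an evolution for time $\tau$ with couplings $J_{ij}\epsilon_i'\epsilon_j/M$ and the same dephasing.

Given a data qubit $u$ and a group, set $\epsilon_j=\pm J_{uj}\epsilon_u$ for all $j$ in the group, with a common sign. Give all other qubits distinct unused rows. There are no couplers within a group, so this implements

$$
\exp\Big(\pm\iota\tau\sigma_u^z\sum_j\sigma_j^z\Big)
$$

and decouples everything else. In addition, each qubit independently suffers a $\sigma^z$ error with probability at most $\gamma\tau$. Rotating the group before and after replaces $\sigma_j^z$ by $\sigma_j^y$, both in the unitary and in the errors.

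*One gate.* Prepare a fresh group in $|+\rangle^{\otimes\ell}$ and apply four such stages, alternating between data qubits $u$ and $v$. Suppose that these have $\sigma^z$ values $z=(z_u,z_v)$. Without errors, each qubit of the group undergoes

$$
\mathbf S_z=e^{\iota\tau z_v\sigma^y}e^{\iota\tau z_u\sigma^z}e^{-\iota\tau z_v\sigma^y}e^{-\iota\tau z_u\sigma^z}=\mathbf I-2\iota\tau^2z_uz_v\sigma^x+O(\tau^3).
$$

Let $\tilde{\mathbf S}_z$ be the same product with the random Pauli errors inserted. Tracing out the group multiplies the $(z,\tilde z)$ block of the data density matrix by $\lambda_{z\tilde z}^\ell$, where

$$
\lambda_{z\tilde z}=E\langle+|\tilde{\mathbf S}_{\tilde z}^\dagger\tilde{\mathbf S}_z|+\rangle.
$$

Fix an error pattern. At $\tau=0$ the product $\tilde{\mathbf S}_{\tilde z}^\dagger\tilde{\mathbf S}_z$ is the identity. Its term of order $\tau$ is a combination of $\sigma^y$ and $\sigma^z$, both of which have mean zero in $|+\rangle$. So the overlap is $1+O(\tau^2)$ for every pattern. Some error occurs with probability at most $4\gamma\tau$, and hence

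$$
\lambda_{z\tilde z}=\exp\{-2\iota\tau^2(z_uz_v-\tilde z_u\tilde z_v)\}+O\big((1+\gamma)\tau^3\big).
$$

Since $|\lambda_{z\tilde z}|\le1$ and $\ell\tau^2=\pi/8$,

$$
\lambda_{z\tilde z}^\ell=\exp\{-\tfrac{\iota\pi}4(z_uz_v-\tilde z_u\tilde z_v)\}+O\big((1+\gamma)\tau\big).
$$

There are sixteen blocks. Apart from their own dephasing, the data therefore undergo $\exp(-\iota\pi\sigma_u^z\sigma_v^z/4)$ with trace norm error $O((1+\gamma)\tau)$. This is a controlled-$Z$ gate up to single-qubit gates. A used group is decoupled in all later stages.

*Total error.* The dephasing of the data commutes with the four stages and adds an error of $O(s\gamma\tau)$ per gate. Since $\tau=O(\sqrt{s/d})$, the total error is

$$
O\big(s^2(1+\gamma)\tau\big)=O\big(s^{5/2}d^{-\omega}\big)=O(d^{-\omega/6}).\qquad∎
$$
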